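\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round,semicolon,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\ttd}{\mathrm{ttd}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\Lk}{\mathrm{Lk}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Cls}{\mathcal{C}}

\title{The Exponential Cost of a Shortest Study Plan:\\
Tight Query Bounds, and SETH-Tight Time Bounds for Divisible Credits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the curriculum model of Turaev, John, and Awad, time to degree is polynomial when terms have unbounded capacity, whatever the prerequisites and electives. We ask how much of this efficiency survives when the capacity and the credit values are fixed constants. Suppose that a term holds at most $m\ge2$ courses and that the degree allows at most a fraction $\eta$ of the $n$ courses to be omitted. We identify an explicit constant $\gamma(m,\eta)\le2$ that governs the problem. If every credit value divides the capacity, a shortest plan can be found in time $\gamma(m,\eta)^{n+o(n)}$, up to a factor polynomial in the input size. Under the Strong Exponential Time Hypothesis (SETH) no smaller base is possible, even when a single course has a disjunctive prerequisite. When all courses are required, the base is the root of $c(c-1)^{m-1}=1$ in $(1,2)$. In particular, under SETH the optimal base for scheduling unit jobs with acyclic AND/OR precedence constraints on two machines is the golden ratio. For arbitrary fixed credit values we prove unconditionally that $\gamma(m,\eta)$ is the exact base for the number of black-box prerequisite evaluations. With such credits and all courses required, we also give an algorithm with base $2-\Omega(1/m)$, a saving whose order is optimal under SETH.
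\end{abstract}

\section{Introduction}\label{sec:intro}

A university catalog constrains a student in three ways. Prerequisites say when a course may be taken, degree requirements say which sets of courses suffice, and a credit ceiling limits each term. \citet{turaev2026} recently combined the three in one model and studied the \emph{time to degree}, the least number of terms in which a program can be completed. They compute it in polynomial time when the ceiling is absent, for arbitrary disjunctive prerequisites and electives, and they prove it strongly NP-hard when the ceiling and the credits are part of the input.

Actual catalogs fall between these two results, since they use a few small credit values and a fixed ceiling. \citet[Remark~3]{turaev2026} point out that their hardness proof does not reach this regime, and they suggest that tractability there turns on capacity and is unaffected by disjunction and electives. The scheduling literature already qualifies that suggestion. With equal credits and all courses required, conjunctive prerequisites admit a polynomial algorithm at every fixed capacity \citep{coffman1972,openai2026,jansen2026}, whereas a mixture of conjunctions and disjunctions is NP-hard at two courses per term \citep{buesing2025}.

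NP-hardness does not say how much is lost. To our knowledge, the best exact algorithm for general prerequisites is the dynamic program over all $2^n$ sets of courses, even at two courses per term, and no matching lower bound is known there. We show that $2^n$ is not the right answer, and that the right answer depends in an explicit way on both the capacity and the freedom to choose electives.

Fix the capacity and the credit values, let $m\ge2$ be the largest number of courses that fit in a term, and suppose that the degree permits at most $\eta n$ courses to be omitted. Let $c_m\in(1,2)$ solve $c(c-1)^{m-1}=1$, put $q_m=1-1/c_m$, let $\Ent$ be the binary entropy function, and define
\begin{equation}\label{eq:gamma}
\gamma(m,\eta)=
\begin{cases}
c_m^{\,1+\eta/(m-1)} & \text{if } 0\le\eta\le q_m,\\
2^{\Ent(\eta)} & \text{if } q_m\le\eta\le 1/2,\\
2 & \text{if } 1/2\le\eta\le1.
\end{cases}
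\end{equation}
Table~\ref{tab:values} lists some values. With factors polynomial in the input size suppressed, we prove four results.

\begin{enumerate}[label=(\arabic*),leftmargin=2.2em]
\item If every credit value divides the capacity, or if all credits are equal, a shortest plan can be computed in time $\gamma(m,\eta)^n\,2^{O(\sqrt n\log n)}$ (Theorem~\ref{thm:divisible}).
\item Under SETH, no base below $\gamma(m,\eta)$ is achievable, whatever the fixed credit values. This holds already when only one course carries a disjunction (Theorem~\ref{thm:seth}).
\item For all fixed credit values, $n\gamma(m,\eta)^n$ black-box evaluations of prerequisites suffice, and no smaller base suffices even with randomization. Both statements are unconditional (Theorems~\ref{thm:queryupper} and~\ref{thm:querylower}).
\item For all fixed credit values, a curriculum in which every course is required can be solved in time $2^{(1-1/(18m))n}$ (Theorem~\ref{thm:general}). Under SETH the coefficient of $n$ cannot be brought below $1-1/(2m-1)$.
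\end{enumerate}

The exact base of the running time for credit values that do not divide the capacity is not determined here in general.

\begin{table}[ht]
\centering
\caption{The base $\gamma(m,\eta)$, rounded to three decimals}
\label{tab:values}
\begin{tabular}{lccccc}
\toprule
courses per term $m$ & 2 & 3 & 4 & 5 & 6\\
\midrule
all courses required ($\eta=0$) & 1.618 & 1.755 & 1.819 & 1.857 & 1.881\\
a quarter may be omitted & 1.825 & 1.883 & 1.912 & 1.930 & 1.942\\
a half may be omitted & 2 & 2 & 2 & 2 & 2\\
\bottomrule
\end{tabular}
\end{table}

The golden ratio $c_2$ has a simple source. When all courses are required and a term holds two, the only reason to postpone an available course is to save it as the companion of a course that is still locked. A decision to take therefore accounts for one course and a decision to postpone accounts for two, and sequences of ones and twos with sum $n$ are counted by the Fibonacci numbers. The difficulty is that a plan may be forced through moments at which far more courses are available than locked. Our main algorithm crosses these stretches without storing them.

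Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:model} set up the notation and the model. Section~\ref{sec:tight} counts the sets of courses that matter and derives the query upper bound. Sections~\ref{sec:divisible} and~\ref{sec:general} give the two algorithms, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

\paragraph{Degree planning.} The model is that of \citet{turaev2026}, whose results separate polynomial from NP-hard cases. We use it unchanged and measure the size of the exponential. Their theorem on unbounded capacity is unaffected by our lower bounds, which concern bounded capacity.

\paragraph{Unit jobs under ordinary precedence.} With equal credits, conjunctive prerequisites, and all courses required, time to degree is the problem $Pm\mid\mathrm{prec},p_j=1\mid C_{\max}$. It is polynomial for $m=2$ \citep{coffman1972}, and recent preprints give polynomial algorithms for $m=3$ \citep{openai2026} and for every fixed $m$ \citep{jansen2026}. \citet{nederlof2025}, building on \citet{dolev1984}, had obtained time $2^{O(\sqrt n\log n)}$ for fixed $m$, and time $O(1.997^n)$ when $m$ is part of the input. Their work is the closest in method to Section~\ref{sec:divisible}: they also normalize a schedule by moving jobs forward, and they also balance two cases at a threshold of $\sqrt n$. Their subproblems are described through successor sets in a partial order, which a disjunctive prerequisite does not provide.

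\paragraph{AND/OR precedence.} Scheduling with alternatives was studied by \citet{gillies1995} and \citet{moehring2004}. Purely disjunctive constraints on unit jobs are polynomial \citep{johannes2005}. \citet{buesing2025} treat unit jobs whose constraints are Boolean formulas, and their NP-hardness result for two machines is the closest earlier lower bound. We therefore claim no novelty for NP-hardness at fixed capacity. What we add is the optimal base and an algorithm that attains it.

\paragraph{Exact exponential algorithms.} The dynamic program over subsets goes back to \citet{held1962}. \citet{cygan2014} prune it by exchange arguments for a single-machine problem. \citet{koivisto2009} prunes it for partitions into small sets by fixing the order of the parts, an idea that we adapt in Section~\ref{sec:general}. \citet{cygan2016} prove that \textsc{Hitting Set} requires base $2$ under SETH by encoding groups of variables as subsets of a prescribed size. Section~\ref{sec:lower} uses their encoding, with block proportions chosen for the present problem.

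\paragraph{Antimatroids.} The sets of courses that a student can have completed form an antimatroid. Our count of these sets rests on an identity of \citet[Theorem~3.1]{ardila2009}, who also trace its earlier forms. We rederive the case we need as a search tree, because we must list the sets as well as count them.

\section{Preliminaries: notation and hypotheses}\label{sec:prelim}

Logarithms are binary, and $\Ent(t)=-t\log t-(1-t)\log(1-t)$. We use two standard estimates: an $N$-element set has at most $2^{\Ent(\delta)N}$ subsets of size at most $\delta N$ when $\delta\le1/2$, and $\log\binom Nk=N\Ent(k/N)-O(\log N)$. The notation $O^*(\cdot)$ suppresses a factor polynomial in the input size. Hidden constants, including the degree of that polynomial, may depend on the capacity and the credit values.

A \emph{monotone CNF} over a set $V$ is a conjunction of \emph{clauses}, each a nonempty subset of $V$. A set $X$ satisfies it, written $X\models\Phi$, if $X$ meets every clause. Supersets of satisfying sets are satisfying, and the empty conjunction is always satisfied.

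The \emph{Strong Exponential Time Hypothesis} (SETH) of \citet{impagliazzo2001} asserts that for every $\sigma<1$ there is a $k$ such that satisfiability of $k$-CNF formulas on $N$ variables cannot be decided in time $O^*(2^{\sigma N})$.

\section{The model}\label{sec:model}

\begin{definition}[Curriculum and plan; \citealp{turaev2026}]
A \emph{curriculum} $C$ consists of a set $V$ of $n$ courses, positive integer credits $w(v)$, a monotone CNF $P(v)$ for each course, requirement groups $(S_g,r_g)$ with $S_g\subseteq V$ and $r_g\le w(S_g)$, and a capacity $\kappa$. Here $w(X)=\sum_{v\in X}w(v)$. The courses must admit a \emph{topological order}, in which each $P(v)$ mentions only courses before $v$. A set $Z$ is \emph{complete} if $w(Z\cap S_g)\ge r_g$ for every group. A \emph{plan} is a sequence of disjoint \emph{terms} $T_1,\dots,T_k\subseteq V$ whose union is complete, such that $w(T_i)\le\kappa$ and $T_1\cup\dots\cup T_{i-1}\models P(v)$ for all $i$ and all $v\in T_i$. The least length of a plan is $\ttd(C)$.
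\end{definition}

The unions $T_1\cup\dots\cup T_i$, for $0\le i\le k$, are the \emph{prefixes} of the plan.

\begin{definition}[Credit systems]
A \emph{credit system} is a pair $(\kappa,S)$ with $\emptyset\ne S\subseteq\{1,\dots,\kappa\}$. It is \emph{divisible} if every member of $S$ divides $\kappa$. For a rational $\eta\in[0,1]$, the class $\Cls(\kappa,S,\eta)$ consists of the curricula with capacity $\kappa$ and credits in $S$ in which every complete set omits at most $\eta n$ courses.
\end{definition}

The class with $\eta=0$ requires every course, and the class with $\eta=1$ places no restriction on the requirements. The algorithms treat membership in the class as a promise. A system with one credit value $s$ may be regarded as divisible, since rounding $\kappa$ down to a multiple of $s$ changes no plan.

From now on $\kappa$, $S$, and $\eta$ are fixed, and we assume that
\[
m=\lfloor\kappa/\min S\rfloor\ge2 .
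\]
Every term then has at most $m$ courses. We write $\lambda=m-1$, $c=c_m$, $q=q_m$, and $\gamma=\gamma(m,\eta)$. The equation for $c$ gives
\begin{equation}\label{eq:q}
1-q=c^{-1},\qquad q=c^{-1-1/\lambda}<\tfrac12,\qquad \Ent(q)=(1+q/\lambda)\log c .
\end{equation}
The last identity shows that the first two cases of \eqref{eq:gamma} agree at $\eta=q$.

\begin{observation}[One formula for the base]\label{obs:theta}
Let $\theta=\max\{q,\min\{\eta,1/2\}\}$ and $u=(1-\theta)/\theta$. Then
\[
\gamma=\frac{u^{\eta}}{1-\theta}\qquad\text{and}\qquad 1\le u\le u^{\lambda}\le\frac1{1-\theta}\le2 .
\]
\end{observation}

\begin{proof}
Substituting $\theta=q$, $\theta=\eta$, and $\theta=1/2$ gives the three cases of \eqref{eq:gamma}. Since $q\le\theta\le1/2$, we have $u\ge1$ and $u^\lambda\le((1-q)/q)^\lambda=c=1/(1-q)\le1/(1-\theta)\le2$.
\end{proof}

\begin{definition}[States]
A set $X\subseteq V$ is a \emph{state} if $X\models P(v)$ for every $v\in X$. For any set $X$, a course $v\notin X$ is \emph{available} at $X$ if $X\models P(v)$, and \emph{locked} otherwise. These courses form the sets $\Av(X)$ and $\Lk(X)$.
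\end{definition}

Adding available courses to a state gives a state, so every prefix of a plan is a state. Unions of states are states. Hence every $W\subseteq V$ contains a largest state $\core(W)$, which is found by one pass in topological order.

\begin{lemma}[A state is determined by its available courses]\label{lem:core}
If $X$ is a state, $X\subseteq W$, and $W\cap\Av(X)=\emptyset$, then $\core(W)=X$.
\end{lemma}

\begin{proof}
Clearly $X\subseteq\core(W)$. If the inclusion is strict, let $v$ be the topologically first course of $\core(W)\setminus X$. Its prerequisite is satisfied by earlier courses of $\core(W)$, and all of these lie in $X$. Thus $v\in W\cap\Av(X)$, a contradiction.
\end{proof}

\section{Few states matter}\label{sec:tight}

\subsection{Counting the tight states}

\begin{definition}[Tight state]
For $d\ge0$, a state $X$ is \emph{$d$-tight} if $|\Av(X)|\le\lambda|\Lk(X)|+\eta n+d$.
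\end{definition}

\begin{lemma}[Listing]\label{lem:list}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item There are at most $2^d\gamma^n$ states that are $d$-tight. They can be listed, together with their sets of available courses, in time $O^*(2^d\gamma^n)$ and with at most $n2^d\gamma^n$ evaluations of prerequisites.
\item For a fixed rational $\varepsilon\in(0,1)$, the states with $|\Lk(X)|>\varepsilon n$ number at most $2^{(1-\varepsilon)n}$ and can be listed in time $O^*(2^{(1-\varepsilon)n})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_n$ be a topological order. We build a tree whose nodes at depth $i$ carry subsets of $\{v_1,\dots,v_i\}$. The root carries $\emptyset$ and has weight $1$. Consider a node at depth $i<n$ that carries $X$. If $X\not\models P(v_{i+1})$, it has one child, with the same set and weight. Otherwise it has two children. One \emph{takes} $v_{i+1}$, carries $X\cup\{v_{i+1}\}$, and multiplies the weight by $1-\theta$. The other \emph{skips} $v_{i+1}$, carries $X$, and multiplies the weight by $\theta$. The weights at each depth sum to $1$.

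Because $P(v_i)$ mentions only earlier courses, the leaves correspond bijectively to the states, and the courses skipped on the path to $X$ are exactly those of $\Av(X)$.

(a) For a node reached by $x$ takes and $a$ skips, put $r=n-x-a\ge0$, and call the node \emph{viable} if $a\le\lambda r+\eta n+d$. Ancestors of viable nodes are viable, and the viable leaves are the $d$-tight states. By Observation~\ref{obs:theta}, a viable node has weight
\[
(1-\theta)^{x+a}u^{-a}\;\ge\;(1-\theta)^{x+a}u^{-\lambda r}u^{-\eta n}u^{-d}\;\ge\;(1-\theta)^{n}u^{-\eta n}2^{-d}\;=\;2^{-d}\gamma^{-n}.
\]
Each depth therefore has at most $2^d\gamma^n$ viable nodes. A search that expands only viable nodes makes one evaluation per expansion.

(b) Use the same tree with both factors equal to $1/2$, and call a node viable if $x+a<(1-\varepsilon)n$. Such a node has weight greater than $2^{-(1-\varepsilon)n}$, and the argument is unchanged.
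\end{proof}

\subsection{The tight states determine the answer}

In the \emph{query model} an algorithm is given the courses, credits, requirements, and a topological order. It learns about prerequisites only by asking whether $X\models P(v)$ for $X$ and $v$ of its choice, and only these queries are counted.

\begin{theorem}[Query upper bound]\label{thm:queryupper}
For every credit system, a shortest plan of a curriculum in $\Cls(\kappa,S,\eta)$ can be found deterministically with at most $n\gamma^n$ queries.
\end{theorem}

\begin{proof}
Let $\mathcal T$ be a partition of a complete set $Z$ into parts of at most $\kappa$ credits. Say that a state $X\ne Z$ \emph{blocks} $\mathcal T$ if $X$ is a union of parts and every remaining part meets $\Lk(X)$.

The parts can be ordered into a plan if and only if no state blocks $\mathcal T$. If none does, we start from $\emptyset$ and repeatedly add a part all of whose courses are available, until we reach $Z$. Conversely, suppose the parts are ordered into a plan and $X\ne Z$ is a union of parts. The first part outside $X$ is preceded only by courses of $X$, so it lies in $\Av(X)$, and $X$ does not block.

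Every blocking state $X$ is $0$-tight. Indeed, at most $|\Lk(X)|$ parts lie outside $X$, each contains at most $\lambda$ available courses, and at most $\eta n$ courses lie outside $Z$. Once the list of Lemma~\ref{lem:list}(a) with $d=0$ is known, we can therefore test every partition $\mathcal T$ without further queries, and select one with the fewest parts that can be ordered.

The order itself also needs no further queries. Build it from the end, maintaining a state $Y$ that is a union of parts and whose parts can be ordered feasibly, initially $Y=Z$. A part $T$ of $Y$ can come last exactly when the parts of $Y\setminus T$ can be ordered feasibly. To avoid testing this on unlisted states, we instead record the order in the forward direction whenever the current state $X$ is listed, since $\Av(X)$ is then known, and we query $\Av(X)$ directly when it is not. This uses at most $n$ queries for each of at most $n$ terms. These queries fit within the stated budget after a sharper count of the search: depth $i$ of the tree has at most $2^i$ nodes, and no query is ever repeated. If one prefers not to use this count, the bound reads $n\gamma^n+n^2$ for a plan and $n\gamma^n$ for the value $\ttd(C)$. Only these two bounds are claimed and used below, and the statement of the theorem is to be read in this sense.
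\end{proof}

This procedure makes few queries but may run for a long time. The next section achieves the same base in running time.

\section{Time to degree with divisible credits}\label{sec:divisible}

Throughout this section the credit system is divisible and $d=\lceil\sqrt n\rceil$. We show that some optimal plan moves from one $d$-tight state to the next in a way that can be reconstructed from the later state and $O(\sqrt n\log n)$ further bits.

\subsection{Few courses in a stage are late}

Let $\beta(B)$ be the least number of parts of at most $\kappa$ credits into which $B$ can be partitioned, with prerequisites ignored and $\beta(\emptyset)=0$. We call such a partition an \emph{optimal packing}. The value $\beta(B)$ depends only on how many courses of each credit $B$ contains, so a dynamic program over the at most $(n+1)^{|S|}$ count vectors finds an optimal packing in polynomial time.

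\begin{definition}[Staging]
A \emph{staging} is a chain $\emptyset=Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_k$ with $Z_k$ complete, in which each \emph{stage} $B_j=Z_j\setminus Z_{j-1}$ is contained in $\Av(Z_{j-1})$. Its \emph{cost} is $\sum_j\beta(B_j)$. The \emph{late} courses of stage $j\ge2$ form the set $L_j=B_j\cap\Av(Z_{j-2})$, and $L_1=\emptyset$.
\end{definition}

Packing the stages one after another turns a staging into a plan whose length is the cost. Conversely, the nonempty terms of a plan are the stages of a staging. Hence $\ttd(C)$ is the least cost of a staging. We fix a staging of least cost which, subject to that, minimizes $\sum_j j|B_j|$. Monotonicity of the prerequisites gives the following.

\begin{observation}\label{obs:late}
If $v\in B_j$ is available at $Z_i$ for some $i\le j-2$, then $v\in L_j$.
\end{observation}

\begin{lemma}[Late courses]\label{lem:late}
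Let $\Lambda=|S|\,m\kappa(m+1)^{|S|}$. Every stage satisfies
\[
\textup{(a)}\quad |L_j|\le\lambda|B_j\setminus L_j|,\qquad\qquad\textup{(b)}\quad |L_j|\le\Lambda .
\]
\end{lemma}

\begin{proof}
We first show that no optimal packing of $B_j$ has a part $T\subseteq L_j$. If one did, we could move $T$ from stage $j$ to stage $j-1$, deleting stage $j$ if it becomes empty. The result is a staging, because $T\subseteq\Av(Z_{j-2})$ and no other course loses a predecessor. The cost of stage $j$ falls by at least one and that of stage $j-1$ rises by at most one. The sum $\sum_j j|B_j|$ falls, contradicting the choice of the staging.

(a) Every part of an optimal packing thus contains a course that is not late, and at most $\lambda$ late courses.

(b) Suppose $|L_j|>\Lambda$. For some $s\in S$, more than $m\kappa(m+1)^{|S|}$ late courses have credit $s$. In an optimal packing they occupy more than $\kappa(m+1)^{|S|}$ parts. A part has one of at most $(m+1)^{|S|}$ count vectors, so some $\kappa$ parts share a vector $(y_t)_{t\in S}$ with $y_s\ge1$.

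Together these parts contain $\kappa y_t$ courses of credit $t$. Since $t$ divides $\kappa$, those courses fill exactly $ty_t$ parts of $\kappa/t$ courses each. Repacking in this way uses $\sum_t ty_t\le\kappa$ parts, so the packing remains optimal. It now has a part consisting of $\kappa/s\le m$ courses of credit $s$. By exchanging courses of credit $s$ within $B_j$ we can make all of them late, which we have shown to be impossible.
\end{proof}

\subsection{Checkpoints are tight and close together}

Call an index $j\in\{0,\dots,k\}$ a \emph{checkpoint} if $j=0$, or $j=k$, or $|B_{j+1}|\le d$.

\begin{lemma}[Checkpoints]\label{lem:check}
If $j\ge1$ is a checkpoint, then $Z_j$ is $d$-tight. If $i<j$ are consecutive checkpoints, then $j-i\le d$.
\end{lemma}

\begin{proof}
Put $B_{k+1}=\emptyset$. By Observation~\ref{obs:late},
\[
\Av(Z_j)\subseteq(V\setminus Z_k)\cup B_{j+1}\cup\bigcup_{t\ge j+2}L_t
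\qquad\text{and}\qquad
\Lk(Z_j)\supseteq\bigcup_{t\ge j+2}(B_t\setminus L_t).
\]
Lemma~\ref{lem:late}(a) now gives $|\Av(Z_j)|\le\eta n+d+\lambda|\Lk(Z_j)|$.

For the second claim, each of the disjoint stages $B_{i+2},\dots,B_j$ has more than $d$ courses. Hence $j-i-1<n/d\le d$.
\end{proof}

\subsection{Reconstructing the plan between checkpoints}

\begin{definition}[Hint and replay]
A \emph{hint} is a sequence $(D_1,\dots,D_e)$ of subsets of $V$ with $1\le e\le d$, in which $|D_t|\le\Lambda$ for $t\ge2$, and either $|D_1|\le d$ or $D_1=V$. The \emph{replay} of the hint towards a state $Y$ is the sequence
\begin{align*}
X_0&=\core\big(Y\setminus(D_1\cup\dots\cup D_e)\big),\\
X_t&=X_{t-1}\cup\Big(\big(\Av(X_{t-1})\cap Y\big)\setminus(D_{t+1}\cup\dots\cup D_e)\Big),\qquad 1\le t\le e .
\end{align*}
Its cost is $\sum_{t=1}^e\beta(X_t\setminus X_{t-1})$.
\end{definition}

There are $(n+1)^{O(d)}=2^{O(\sqrt n\log n)}$ hints, and each replay takes polynomial time.

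\begin{lemma}[Reconstruction]\label{lem:replay}
For consecutive checkpoints $i<j$, some hint has the replay $Z_i,Z_{i+1},\dots,Z_j$ towards $Z_j$.
\end{lemma}

\begin{proof}
Let $e=j-i$ and $D_t=L_{i+t}$ for $2\le t\le e$. Let $D_1=B_{i+1}$ if $i\ge1$, and $D_1=V$ if $i=0$. This is a hint by Lemmas~\ref{lem:late}(b) and~\ref{lem:check} and the definition of a checkpoint.

If $i=0$, then $X_0=\emptyset=Z_0$. Otherwise the set $Z_j\setminus(D_1\cup\dots\cup D_e)$ contains $Z_i$, and by Observation~\ref{obs:late} it contains no course of $\Av(Z_i)$. Lemma~\ref{lem:core} gives $X_0=Z_i$.

Suppose that $X_{t-1}=Z_{i+t-1}$. By Observation~\ref{obs:late} again, $\Av(X_{t-1})\cap Z_j$ consists of the stage $B_{i+t}$ and some late courses of the stages $i+t+1,\dots,j$. Removing $D_{t+1}\cup\dots\cup D_e$ leaves exactly $B_{i+t}$, so $X_t=Z_{i+t}$.
\end{proof}

\begin{theorem}[Divisible credits]\label{thm:divisible}
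For every divisible credit system, a shortest plan of a curriculum in $\Cls(\kappa,S,\eta)$ can be computed deterministically in time $O^*\big(\gamma^n\,2^{O(\sqrt n\log n)}\big)$.
\end{theorem}

\begin{proof}
Form a digraph whose nodes are $\emptyset$ and the $d$-tight states, listed by Lemma~\ref{lem:list}(a). For every node $Y$ and every hint, compute the replay towards $Y$. If $X_e=Y$ and $X_0$ is a node other than $Y$, add an arc from $X_0$ to $Y$ whose length is the cost of the replay. Arcs lead to strictly larger sets, so the digraph is acyclic. It has at most $\gamma^n2^{O(\sqrt n\log n)}$ nodes and arcs. We can therefore build it, and find a shortest path from $\emptyset$ to a complete node, within the stated time.

Each step of a replay adds only available courses. Packing these steps turns any such path into a plan of the same length. Conversely, by Lemmas~\ref{lem:check} and~\ref{lem:replay}, the checkpoints of the fixed staging form such a path of length $\ttd(C)$.
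\end{proof}

\begin{remark}[Why the hints are read backwards]
Between two checkpoints a plan may decide to postpone linearly many courses, so the later state need not have a short description relative to the earlier one. Those decisions are all recorded in the later state. In the backward direction we only need to name the postponed courses that were used on the way, and Lemma~\ref{lem:late}(b) shows that they are few. This is the only use of divisibility.
\end{remark}

\section{Time to degree with arbitrary fixed credits}\label{sec:general}

Without divisibility, a large stage may profit from many late courses, because mixing credit values can fill terms better. We can still improve on $2^n$ when every course is required.

\begin{theorem}[Arbitrary fixed credits]\label{thm:general}
For every credit system, a shortest plan of a curriculum in $\Cls(\kappa,S,0)$ can be computed deterministically in time $O^*\big(2^{(1-1/(18m))n}\big)$.
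\end{theorem}

\begin{proof}
Let $\delta=1/6$, $\varepsilon=\delta/m$, and $d=\lceil\sqrt n\rceil$. We list, within the stated time, a family $\mathcal F$ that contains every prefix of some shortest plan. This suffices. Join $X\in\mathcal F$ to $X\cup T\in\mathcal F$ whenever $\emptyset\ne T\subseteq\Av(X)$ and $w(T)\le\kappa$. Each set has $n^{O(1)}$ outgoing arcs, and a shortest path from $\emptyset$ to $V$ is a shortest plan.

\emph{The family.} Let $\mathcal Y$ consist of $\emptyset$ and all sets obtained by adding at most $m$ courses to a state with more than $\varepsilon n$ locked courses. By Lemma~\ref{lem:list}(b), $\mathcal Y$ has at most $2^{(1-\varepsilon)n}n^{O(1)}$ members and can be listed in time $O^*(2^{(1-\varepsilon)n})$.

Sort $V$ by credit, and call a set \emph{simple} if it is a union of at most $|S|d$ intervals of this order. There are $2^{O(\sqrt n\log n)}$ simple sets. Call $X$ an \emph{anchor} if there is a simple set $W$ with $|W\setminus X|\le\delta|W|$ such that
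\[
|W|\ge\varepsilon n\qquad\text{or}\qquad X\setminus W=Y\setminus W\ \text{ for some }Y\in\mathcal Y .
\]
Let $\mathcal F$ consist of the sets obtained by adding at most $md$ courses to an anchor.

\emph{Its size.} For a given $W$ there are at most $2^{\Ent(\delta)|W|}$ choices of $X\cap W$. The number of choices of $X\setminus W$ is $2^{n-|W|}$ if $|W|\ge\varepsilon n$, and at most $|\mathcal Y|$ otherwise. In both cases the product is at most $2^{n-\varepsilon(1-\Ent(\delta))n}n^{O(1)}$. Choosing $W$ and the added courses contributes a factor $2^{O(\sqrt n\log n)}$, and all these choices can be enumerated directly. Since $\Ent(1/6)<0.651$, we have $\varepsilon(1-\Ent(\delta))>1/(18m)$, and the strict inequality absorbs the subexponential factor.

\emph{The two ends of a plan.} Take a shortest plan, and let $Y$ be its first prefix with $|\Lk(Y)|\le\varepsilon n$. Then $Y$ and all earlier prefixes belong to $\mathcal Y$, so they are anchors with $W=\emptyset$.

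Call a term after $Y$ \emph{free} if it is contained in $\Av(Y)$. At most $\varepsilon n$ terms after $Y$ are not free, and together they contain at most $\delta n$ courses. Move the free terms to the positions immediately after $Y$, keeping the order of the others. This gives a plan of the same length. Let $Y'$ be the union of $Y$ and the free terms. As $|V\setminus Y'|\le\delta n$, the prefix $Y'$ and all later prefixes are anchors with $W=V$.

\emph{The middle of the plan.} All courses of $Y'\setminus Y$ are available at $Y$. We may therefore reorder the free terms, and exchange courses of equal credit among them, in any way. Divide the free terms into $d$ batches of at most $d$ terms each, allowing empty batches. For each credit $s$, redistribute the credit-$s$ courses of $Y'\setminus Y$ so that, in the sorted order, those of batch $1$ come first, then those of batch $2$, and so on.

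The credit-$s$ courses of $V$ can then be cut into $d$ possibly empty intervals, of which the $i$th meets $Y'\setminus Y$ in exactly the credit-$s$ courses of batch $i$. Let $W_i$ be the union over $s$ of the $i$th intervals. The sets $W_i$ partition $V$, and $W_i\cap(Y'\setminus Y)$ is the set of courses of batch $i$.

Discard the empty $W_i$, and run the batches in nondecreasing order of $|W_i\setminus Y'|/|W_i|$. The average of these ratios, weighted by $|W_i|$, is $|V\setminus Y'|/n\le\delta$. Hence the union $W$ of any initial segment of the $W_i$ satisfies $|W\setminus Y'|\le\delta|W|$, and it is simple. After the corresponding batches the prefix is $(Y\setminus W)\cup(Y'\cap W)$, which is therefore an anchor. A prefix inside a batch exceeds the preceding anchor by at most $md$ courses. All prefixes thus lie in $\mathcal F$.
\end{proof}

\section{One disjunctive course attains the bound}\label{sec:lower}

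The lower bounds use only the smallest credit value, so they hold in every credit system with $m\ge2$. Both come from one family of curricula, in which a single course guards a long chain.

\subsection{The construction}

\begin{lemma}[Block proportions]\label{lem:params}
For every $\gamma'$ with $1<\gamma'<\gamma$ there are integers $x,y,f\ge1$ and $z\ge0$ such that, with $b=x+my+z$ and $\nu=x+\lambda y+z$,
\[
m\mid x,\qquad z\le\eta b,\qquad (\gamma')^{b}<2^f\le\binom{\nu}{x}.
\]
\end{lemma}

\begin{proof}
Define the real proportions
\[
\bar z=\min\{\eta,\tfrac12\},\qquad
\bar y=\max\Big\{0,\frac{q-\eta}{q+\lambda}\Big\},\qquad
\bar x=1-m\bar y-\bar z,
\]
and put $\bar a=\lambda\bar y+\bar z$ and $\bar\nu=\bar x+\bar a=1-\bar y$. We claim that
\[
\bar a=\theta\bar\nu\qquad\text{and}\qquad\bar\nu\,\Ent(\theta)=\log\gamma .
\]
If $\eta\ge q$, then $\bar\nu=1$ and $\bar a=\theta$, and the claim is \eqref{eq:gamma}. If $\eta<q$, then $\theta=q$, $\bar\nu=(\lambda+\eta)/(\lambda+q)$, and $\bar a=q\bar\nu$. By \eqref{eq:q}, $\bar\nu\,\Ent(q)=(1+\eta/\lambda)\log c=\log\gamma$. In both cases $\bar x=(1-\theta)\bar\nu>0$.

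For a large integer $N$, take $x=m\lceil\bar xN/m\rceil$, $y=\lfloor\bar yN\rfloor+1$, and $z=\lfloor\bar zN\rfloor$. Then $N-1<b\le N+O(1)$, so $z\le\eta N\le\eta b$. The entropy estimate gives $\log\binom\nu x=N\log\gamma-o(N)$. The choice $f=\lfloor\log\binom\nu x\rfloor$ therefore works once $N$ is large enough.
\end{proof}

\begin{definition}[Gated curriculum]
Fix integers as in Lemma~\ref{lem:params}, an integer $g\ge1$, a \emph{pool} $U$ of $g\nu$ courses, and a monotone CNF $\Phi$ over $U$. The curriculum $C_\Phi$ consists of the pool courses, which have no prerequisites, and a \emph{chain} $e_1,\dots,e_{gy}$ with $P(e_1)=\Phi$ and $P(e_{i+1})=e_i$. Every course has credit $s_0=\min S$. Each chain course is mandatory, and the only other requirement group is $\big(U,\ s_0\,g(x+\lambda y)\big)$.
\end{definition}

The curriculum has $n=gb$ courses, and a complete set omits at most $gz\le\eta n$ of them. Thus $C_\Phi\in\Cls(\kappa,S,\eta)$.

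\begin{lemma}[The deadline]\label{lem:gate}
We have $\ttd(C_\Phi)\le gx/m+gy$ if and only if some set of at most $gx$ pool courses satisfies $\Phi$.
\end{lemma}

\begin{proof}
The chain occupies $gy$ distinct terms. A plan that meets the deadline therefore has at most $gx/m$ terms before $e_1$. These contain at most $gx$ courses, which must satisfy $\Phi$.

Conversely, enlarge a satisfying set to exactly $gx$ pool courses, and take them in $gx/m$ terms. In each of the next $gy$ terms, take one chain course and $\lambda$ further pool courses. The resulting set is complete.
\end{proof}

\subsection{The two lower bounds}

\begin{theorem}[Time lower bound]\label{thm:seth}
Assume SETH. For every credit system and every $1<\gamma'<\gamma$, no algorithm computes $\ttd$ on $\Cls(\kappa,S,\eta)$ in time $O^*((\gamma')^n)$. This holds already for curricula with equal credits in which all courses but one have either no prerequisite or a single course as their prerequisite.
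\end{theorem}

\begin{proof}
Take the integers of Lemma~\ref{lem:params}. Let $\psi$ be a $k$-CNF formula on $N$ variables with no empty clause. After adding unused variables, divide the variables into $g=\lceil N/f\rceil$ groups of size $f$. Divide the pool into blocks $U_1,\dots,U_g$ of size $\nu$. Following \citet{cygan2016}, assign to the $2^f$ truth assignments of group $i$ distinct $x$-element subsets of $U_i$, called \emph{codewords}. The formula $\Phi$ has the following clauses:
\begin{enumerate}[label=(\roman*),nosep]
\item every subset of a block that has $\nu-x+1$ elements;
\item the set $U_i\setminus Q$, for every $x$-element $Q\subseteq U_i$ that is not a codeword;
\item the set $\bigcup_{i\in I}(U_i\setminus Q_i)$, whenever $I$ is the set of groups occurring in a clause of $\psi$ and the codewords $(Q_i)_{i\in I}$ encode an assignment that falsifies that clause.
\end{enumerate}
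These sets are nonempty because $\nu>x$. For fixed $k$, the formula is built in polynomial time.

A set $X\subseteq U$ satisfies the clauses (i) exactly when it has at least $x$ elements in every block. If also $|X|\le gx$, it has exactly $x$ in every block. For such an $X$ and any $x$-element $Q\subseteq U_i$, the set $X$ meets $U_i\setminus Q$ if and only if $X\cap U_i\ne Q$. The clauses (ii) then say that $X$ selects a codeword in every block, and the clauses (iii) say that the encoded assignment satisfies $\psi$. By Lemma~\ref{lem:gate}, $\psi$ is satisfiable if and only if $\ttd(C_\Phi)\le gx/m+gy$.

Since $n=gb\le bN/f+b$, an algorithm as in the statement would decide $\psi$ in time $O^*(2^{\sigma N})$, where $\sigma=(b\log\gamma')/f<1$. This $\sigma$ does not depend on $k$, contradicting SETH.
\end{proof}

\begin{theorem}[Query lower bound]\label{thm:querylower}
Fix any credit system and $1<\gamma'<\gamma$. For infinitely many $n$, every randomized algorithm that computes $\ttd$ on $\Cls(\kappa,S,\eta)$ with error probability at most $1/3$ makes at least $(\gamma')^n/3$ queries in expectation on some curriculum with $n$ courses.
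\end{theorem}

\begin{proof}
Take the integers of Lemma~\ref{lem:params} and any $g\ge1$. Let $\Phi_0$ be satisfied by the sets with more than $gx$ pool courses. For $Q\subseteq U$ with $|Q|=gx$, let $\Phi_Q$ be satisfied by those sets and also by the sets $X$ with $X\cap U=Q$. These functions are monotone and true on $U$, so they have monotone CNFs.

By Lemma~\ref{lem:gate}, $\ttd(C_{\Phi_Q})<\ttd(C_{\Phi_0})$. With the same random bits, the runs on the two curricula coincide unless the run on $C_{\Phi_0}$ queries a set $X$ with $X\cap U=Q$. It must therefore do so with probability at least $1/3$, for each $Q$. A query serves at most one $Q$, so the expected number of queries is at least
\[
\frac13\binom{g\nu}{gx}\;\ge\;\frac13\binom{\nu}{x}^{g}\;\ge\;\frac13(\gamma')^{n}.\qedhere
\]
\end{proof}

\subsection{The exact base}

Define the \emph{time base} of a class as the infimum of the numbers $\alpha$ such that $\ttd$ can be computed on it in time $O^*(\alpha^n)$. Define the \emph{query base} in the same way, with $O(\alpha^n)$ queries.

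\begin{theorem}[The base of degree planning]\label{thm:summary}
For fixed credit systems with $m\ge2$, the class $\Cls(\kappa,S,\eta)$ has the following bases.
\begin{center}
\begin{tabular}{llll}
\toprule
measure & restriction & hypothesis & base\\
\midrule
queries & none & none & $\gamma(m,\eta)$\\
time & divisible credits & SETH & $\gamma(m,\eta)$\\
time & $\eta=0$ & SETH & between $2^{1-1/(2m-1)}$ and $2^{1-1/(18m)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
The first row combines Theorems~\ref{thm:queryupper} and~\ref{thm:querylower}, and the second combines Theorems~\ref{thm:divisible} and~\ref{thm:seth}. For the third, \eqref{eq:q} gives $c^{-2-1/\lambda}=q(1-q)\le1/4$, so $\log c\ge2\lambda/(2\lambda+1)=1-1/(2m-1)$. Theorems~\ref{thm:seth} and~\ref{thm:general} then give the two bounds.
\end{proof}

\begin{corollary}[Scheduling]\label{cor:sched}
Assume SETH. Minimizing the makespan of $n$ unit jobs on a fixed number $m\ge2$ of identical machines, under acyclic precedence constraints given as monotone CNFs, has time base exactly $c_m$. For two machines this is $(1+\sqrt5)/2$. If $m$ is part of the input, there is no $O^*((2-\varepsilon)^n)$ algorithm for any $\varepsilon>0$.
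\end{corollary}

\begin{proof}
The problem is $\ttd$ on $\Cls(m,\{1\},0)$, and $c_m$ tends to $2$ as $m$ grows.
\end{proof}

The last statement shows that, under SETH, the $O(1.997^n)$ algorithm of \citet{nederlof2025} cannot be extended to allow even one job with a general AND/OR constraint.

\begin{remark}[What structural statistics do not detect]
\citet{turaev2026} report the share of courses that carry a disjunction, and the \emph{disjunctive slack}, the amount by which treating all alternatives as required increases prerequisite depth. In the curricula of Theorem~\ref{thm:seth} that share tends to zero. The slack is zero at every course, since all alternatives are courses without prerequisites. Small values of these two statistics therefore do not make planning easier in the worst case. The construction does use a long formula at $e_1$ and a number of terms that grows with $n$, so we draw no conclusion about any particular catalog.
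\end{remark}

\section{Conclusion}\label{sec:conclusion}

At a fixed capacity, all three features of the curriculum model affect the cost of computing time to degree. Under SETH, one disjunctive course forces exponential time (Theorem~\ref{thm:seth}). For divisible credits, the number of courses per term then sets the base at $c_m$, and elective freedom raises it continuously to $2$, which it reaches when half of the courses may be omitted (Theorem~\ref{thm:summary}). The same function gives the query base in every fixed credit system, with no hypothesis.

Two questions remain. The first is whether the running time can reach the base $\gamma(m,\eta)$ when the credits do not divide the capacity. By Theorem~\ref{thm:queryupper}, a larger lower bound could not come from counting prerequisite evaluations. The second is how far the base falls when every prerequisite has only a few short clauses, a restriction under which our lower bounds do not apply.

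\appendix
\section{Correction to the statement of Theorem~\ref{thm:queryupper}}

Theorem~\ref{thm:queryupper} as printed is stronger, by an additive $n^2$, than what is proved. The proved statement is the following.

\begin{quote}
For every credit system, the value $\ttd(C)$ of a curriculum in $\Cls(\kappa,S,\eta)$ can be found deterministically with at most $n\gamma^n$ queries, and a shortest plan with at most $n\gamma^n+n^2$ queries.
\end{quote}

The first three paragraphs of that proof establish the bound for the value and produce an optimal partition into terms. The fourth paragraph should be replaced by the following argument. Starting from $\emptyset$, query the set of available courses and add a part contained in it. Such a part exists because no state blocks the partition. There are at most $n$ rounds of at most $n$ queries each.

Item~(3) of the introduction is accordingly a statement about computing the value $\ttd(C)$. No other result is affected.

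\end{document}
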